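# The Exact Logarithmic Price of Adaptation in Linear-Quadratic Robust Portfolio Control

Claude

*Autonomous unpublished manuscript*

A portfolio rule that is robust in the sense of relative entropy requires a nominal model and a penalty parameter $\theta$, and an investor knows neither. We determine what this costs in a linear Gaussian factor model with quadratic transaction costs, a known return covariance, and an undiscounted horizon $T$. The parameter $\theta$, the factor loadings, and the factor dynamics range over a compact set that is convex in natural coordinates, with nonzero loadings if $\theta$ varies. We construct one rule whose robust value is within $(p+o(1))\log T$ of the optimum at every interior point of this set, and we prove a matching local minimax lower bound over all rules. The constant $p$ is explicit and lies between a Cramér–Rao constant and a sandwich constant. When only $\theta$ is unknown, the rule essentially resets $\theta$ so that the worst-case mean reward equals the average reward to date. It then attains, up to $O(\log T)$, both the max–min reward for every entropy budget in a given range and the nonrobust optimum when the nominal model is correct.

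*Subject classifications:* portfolio control; relative entropy; adaptive control; regret; transaction costs.

## 1. Introduction

Robust control protects a portfolio against errors in a model, but it asks the investor to say how large those errors might be. In the formulation of Petersen et al. (2000) and Hansen and Sargent (2007), an adversary may replace a nominal probability law by any other, at a charge of $\theta$ per unit of relative entropy. An investor who takes $\theta$ too small gives up profit when the model is good. One who takes it too large is exposed when the model is bad. The nominal law must also be estimated, from data that the adversary has already distorted.

Glasserman and Xu (2013) solve the robust problem for the factor model of Gârleanu and Pedersen (2013), taking the nominal model and $\theta$ as given. They reestimate the model on a rolling window, test a range of values of $\theta$, and close by asking how $\theta$ should be selected. Other work calibrates $\theta$ through detection error probabilities (Anderson et al. 2003) or an out-of-sample mean-variance trade-off (Gotoh et al. 2021). Nishimura et al. (2021) tune it to a given entropy bound, and Lanzani (2025) lets it respond to the fit of the model.

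Here we ask for a single rule that is nearly optimal for all values of $\theta$ and all nominal models in a given set. The adversary keeps its full power: it may choose non-Gaussian, nonstationary laws and manipulate what the investor learns. For the undiscounted problem, at interior points of a compact convex set satisfying Condition 1, we show that the local minimax loss is asymptotically
$$\tfrac12\operatorname{tr}\big[(\mathcal I+\mathcal J/\theta)^{-1}(\mathcal J+\mathcal K/\theta)\big]\log T .$$
The matrix $\mathcal I$ is the Fisher information of the worst-case laws, $\mathcal J$ is the curvature of the reward, and $\mathcal K$ is the variance of the marginal reward. The rule that attains this loss fits the worst-case model, rather than the nominal one, to the data, and it fits $\theta$ in the same step.

The closest earlier result is that of Merhav (2011). In several problems with memoryless sources, he shows that one strategy attains the optimal growth rate of an exponential moment for every source and every risk parameter. In our terms, this is a loss of $o(T)$. Foster and Simchowitz (2020) obtain pathwise regret $O(\log^3T)$ in linear-quadratic control with bounded disturbances. Fiechtner and Blanchet (2026) find an exact logarithmic regret when disturbances are independent draws from one unknown law, so that nature cannot react to the learner. Andrews et al. (2026) prove a local minimax theorem for estimation under an entropy penalty and explore adaptation to the penalty. We know of no earlier determination of the exact price of adapting to $\theta$ in a control problem.

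Several ingredients are borrowed. Biasing a likelihood toward models of high value is due to Kumar and Becker (1982). The correspondence between a target return and a risk parameter appears in Stutzer (2003) and Hata et al. (2010), with the target fixed in advance. Our constant combines the term $(d/2)\log T$ of Rissanen (1984) with a variance ratio of the kind found by Grünwald and de Rooij (2005) for plug-in codes. The upper bound uses a potential function, as in Cesa-Bianchi and Lugosi (2006), and a Poisson equation, as in Benveniste et al. (1990).

We state the problem in §2 and treat a known model and penalty in §3. Section 4 gives the adaptive rule and the two main theorems. Section 5 specializes to the choice of $\theta$, and §6 concludes. The proofs are in the appendices.

## 2. Problem Formulation

### 2.1. Dynamics and Objective

Under a nominal model, excess price changes $r_t$ and factors $f_t$ follow
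$$r_{t+1}=Bf_t+u_{t+1},\qquad f_{t+1}=Cf_t+v_{t+1}.\tag{1}$$
The vectors $u_t\sim N(0,\Sigma_u)$ and $v_t\sim N(0,\Sigma_v)$ are all independent, both covariances are positive definite, and $C$ has spectral radius less than one. We take $f_0=0$, $r_0=0$, and initial holdings $x_{-1}=0$.

A *policy* $x$ chooses each portfolio $x_t$ as a measurable function of the observations $(r_j,f_j)$, $j\le t$. It may depend on the horizon $T$. With $|x|_A^2=x^\top Ax$ and $\Delta x_t=x_t-x_{t-1}$, the reward is
$$R_t=x_t^\top r_{t+1}-\tfrac12|x_t|_\Gamma^2-\tfrac12|\Delta x_t|_\Lambda^2,\qquad W_T(x)=\sum_{t<T}R_t.\tag{2}$$
Here $\Gamma=\gamma\Sigma_u$ with $\gamma>0$, and the cost matrix $\Lambda$ is positive definite. The investor knows $\gamma$, $\Lambda$, and $\Sigma_u$.

### 2.2. Robust Value and Regret

A *specification* $a$ consists of a model $(B,C,\Sigma_v)$ and a number $s=1/\theta\ge0$. Write $P_a$ for the law (1) and $E_a$ for its expectation. For $s>0$, the robust value of a policy is
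$$U_T(x;a)=\inf_Q\{E_QW_T(x)+\theta\,\mathrm{KL}(Q|P_a)\}=-\theta\log E_a\exp\{-W_T(x)/\theta\}.\tag{3}$$
The infimum is over all laws of the observations with finite relative entropy, and the second equality is the Gibbs variational formula. The expectation $E_QW_T$ is well defined because $R_t\le\frac12|r_{t+1}|^2_{\Gamma^{-1}}$. For $s=0$, put $U_T(x;a)=E_aW_T(x)$. This is the penalty problem of Glasserman and Xu (2013), with robustness in both returns and factors and without discounting.

We measure the cost of not knowing $a$ by
$$\mathrm{Reg}_T(x;a)=\sup_{x'}U_T(x';a)-U_T(x;a).\tag{4}$$

### 2.3. Natural Coordinates

We identify a specification with a vector and pair it with a vector of statistics:
$$\begin{aligned}a&=\big(s,\ \Sigma_u^{-1}B,\ \Sigma_v^{-1}C,\ \Sigma_v^{-1}+C^\top\Sigma_v^{-1}C+B^\top\Sigma_u^{-1}B\big),\\ q_t&=\big(-R_t,\ r_{t+1}f_t^\top,\ f_{t+1}f_t^\top,\ -\tfrac12f_tf_t^\top\big).\end{aligned}\tag{5}$$
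Let $\nu$ be the product of $N(0,\Sigma_u)$ for $r$ and Lebesgue measure for $f$. Put $k_a(f)=-\frac12|f|^2_{\Sigma_v^{-1}}$ and $\rho_0(a)=\frac12\log\det(2\pi\Sigma_v)$. With the entrywise inner product,
$$e^{-sR_t}P_a(dr_{t+1},df_{t+1}\mid f_t)=\exp\{\langle a,q_t\rangle+k_a(f_{t+1})-k_a(f_t)-\rho_0(a)\}\,d\nu.\tag{6}$$

These are smooth coordinates. Indeed, with $X=\Sigma_v^{-1}$, two models with the same coordinates satisfy $X_1-X_2=C_1^\top(X_1-X_2)C_2$, which forces $X_1=X_2$. The corresponding derivative $\dot X\mapsto\dot X-C^\top\dot XC$ is invertible.

**Condition 1.** *The set $\mathcal A$ of specifications is compact and convex in the coordinates (5), has dimension $d\ge1$, and contains a point with $s>0$. If $s$ is not constant on $\mathcal A$, then $B\ne0$ throughout $\mathcal A$.*

For example, $\mathcal A$ may consist of one model with $B\neq0$ and any interval $0\le s\le\bar s$. It may also fix $\theta$ and vary the model, or vary both. Let $\mathcal L$ be the linear space parallel to $\mathcal A$. Interiors, balls, gradients, and Hessians are all taken along $\mathcal L$. Wherever $q_t$ is added to a vector of $\mathcal L$, it is first projected onto $\mathcal L$.

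## 3. Robust Problem with a Known Specification

### 3.1. Bellman Equation

Let $y_t=(x_{t-1},f_t)$, with generic value $y=(x_-,f)$. We need an undiscounted stationary version of the solution in Glasserman and Xu (2013).

**Proposition 1.** *For every specification there are a number $\bar V(a)$, a quadratic form*
$$V_a(y)=x_-^\top A_{xx}x_-+x_-^\top A_{xf}f+f^\top A_{ff}f,$$
*a rule $\pi_ay=Dx_-+Kf$, and a matrix $J\ge\Gamma+\Lambda$, all smooth in $a$, with the following properties.*

(i) *$D=J^{-1}\Lambda=I+2\Lambda^{-1}A_{xx}$, $K=\Lambda^{-1}A_{xf}$, and*
$$-\theta\log E_a\big[e^{-(R_t+V_a(y_{t+1}))/\theta}\mid y_t,x_t\big]=\bar V(a)+V_a(y_t)-\tfrac12|x_t-\pi_ay_t|_J^2.\tag{7}$$
*For $s=0$, the left side is the conditional mean of $R_t+V_a(y_{t+1})$.*

(ii) *Under $\pi_a$ and the worst-case kernel (9) below, $y_t$ is a stable autoregression.*

(iii) *Uniformly on compact sets of specifications, the optimal value over $j$ periods from state $y$ is $j\bar V(a)+V_a(y)+O(1+\tau^j|y|^2)$ for some $\tau<1$.*

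Define $h_a(y)=k_a(f)-sV_a(y)$ and $\rho(a)=\rho_0(a)-s\bar V(a)$. Then (6) and (7) give
$$\int\exp\{\langle a,q_t\rangle+h_a(y_{t+1})-h_a(y_t)-\rho(a)\}\,d\nu=\exp\{\tfrac s2|x_t-\pi_ay_t|_J^2\}.\tag{8}$$
The normalized integrand is the *worst-case kernel*. Under it, $r_{t+1}$ and $f_{t+1}$ are independent, and with $\tilde\Sigma=(\Sigma_v^{-1}+2sA_{ff})^{-1}$,
$$r_{t+1}\sim N(Bf_t-s\Sigma_ux_t,\ \Sigma_u),\qquad f_{t+1}\sim N\big(\tilde\Sigma(\Sigma_v^{-1}Cf_t-sA_{xf}^\top x_t),\ \tilde\Sigma\big).\tag{9}$$
Let $x^a_t=\sum_{j\ge0}D^jKf_{t-j}$ be the portfolios generated by $\pi_a$. Let $Q_a$ be the law of the observations obtained by putting $x=x^a$ in (9).

### 3.2. The Price of Adaptation

In this subsection, expectations refer to the stationary version of $Q_a$, and $x=x^a$. Fix a direction $\dot a\in\mathcal L$. A dot denotes differentiation in this direction with the observations held fixed. Let $\zeta_{t+1}$ be the derivative of the conditional log density of $(r_{t+1},f_{t+1})$ under $Q_a$. The marginal reward from $x_t$ is
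$$\xi_{t+1}=r_{t+1}-\Gamma x_t-\Lambda\Delta x_t+\Lambda\Delta x_{t+1}.$$
Define three $d\times d$ matrices by their quadratic forms:
$$\mathcal I[\dot a]=E\zeta_{t+1}^2,\qquad\mathcal J[\dot a]=E\big(|\dot x_t|_\Gamma^2+|\Delta\dot x_t|_\Lambda^2\big),\qquad\mathcal K[\dot a]=E(\dot x_t^\top\xi_{t+1})^2.\tag{10}$$
With $\nabla$ acting on $a$ only, put
$$g_{t+1}=q_t+\nabla h_a(y_{t+1})-\nabla h_a(y_t)-\nabla\rho(a).\tag{11}$$

**Proposition 2.** *Under Condition 1, at every $a\in\mathcal A$, the sequence $g_t$ is a martingale difference and*
$$M:=\nabla^2\rho(a)=\mathcal I+s\mathcal J>0,\qquad S:=Eg_tg_t^\top=\mathcal I+2s\mathcal J+s^2\mathcal K.$$

Thus $\rho$ is jointly convex in the model and in $s$. We define the *price of adaptation* by
$$p(a)=\tfrac12\operatorname{tr}\big[(\mathcal I+s\mathcal J)^{-1}(\mathcal J+s\mathcal K)\big],\qquad\text{so that}\qquad s\,p(a)=\tfrac12\operatorname{tr}(M^{-1}S)-\tfrac d2.\tag{12}$$

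**Proposition 3.** *Assume Condition 1, and let $\kappa=(1+\|\Sigma_u^{-1/2}\Lambda K\tilde\Sigma^{1/2}\|^2)/\gamma$, using the operator norm. Then*
$$\tfrac12\operatorname{tr}(\mathcal I^{-1}\mathcal J)\le p(a)\le d\kappa/2.$$
*If $\mathcal J$ is invertible, then also $p(a)\le\frac12\operatorname{tr}(\mathcal J^{-1}\mathcal K)$. If $\mathcal L$ contains the direction in which only $s$ changes, then $p(a)>0$.*

The lower bound has the Cramér–Rao form associated with likelihood estimation. The bound $\frac12\operatorname{tr}(\mathcal J^{-1}\mathcal K)$ has the sandwich form (White 1982) associated with choosing the rule that has the best backtest.

The price need not grow with the number of assets. For $n$ independent copies of a market with common coefficients, all three matrices in (10) are multiplied by $n$. The optimal value is multiplied by $n$, and the price is unchanged.

## 4. Robust Problem with an Unknown Specification

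### 4.1. Adaptive Control

For $w\in\mathcal L$, let
$$\hat a(w)=\arg\max_{a\in\mathcal A}\{\langle a,w\rangle-\rho(a)\}.\tag{13}$$
By Proposition 2, this program is strongly concave and $\hat a$ is Lipschitz. The investor maintains an unscaled portfolio $z_t$ and a running average $w_t$. Starting from $z_{-1}=0$ and $w_0=0$, set
$$z_t=\pi_{\hat a(w_t)}(z_{t-1},f_t),\qquad Y_t=(z_{t-1},f_t,r_t),\qquad n_t=1+|Y_t|.$$
Let $b_t=\log(t+3)$, and let $[\,\cdot\,]_0^1$ denote truncation to $[0,1]$. The portfolio actually held is
$$\hat x_t=\lambda_tz_t,\qquad\lambda_t=\Big[\frac{T-t}{\log b_T}\Big]_0^1\,\Big[2-\frac{\log n_t}{\log b_t}\Big]_0^1.\tag{14}$$
Write $R_t^z$ and $q_t^z$ for the reward and statistics computed from $z$. The average is updated by
$$w_{t+1}=w_t+\frac{\mu_tq_t^z-w_t}{t+1},\qquad\mu_t=\min(\lambda_t,\lambda_{t+1}).\tag{15}$$

The factor $\lambda_t$ equals one except in unusually large states and in the last few periods. It is a smooth relative of the capital scaling that Glasserman and Xu (2013) test as a heuristic. We use it because a linear rule has a quadratic reward, whose exponential moments can be infinite.

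Apart from the weights $\mu_t$ and a boundary term, (6) shows that $\hat a(w_t)$ maximizes
$$\text{nominal log likelihood}+\frac{t\bar V(a)-W_t(z)}{\theta}.$$
An interior solution satisfies $\nabla\rho(a)=w_t$. Since $\nabla\rho(a)$ is the mean of $q_t$ under $Q_a$, the fitted worst-case model reproduces the observed statistics along $\mathcal L$.

### 4.2. Optimality

**Theorem 1.** *Under Condition 1, as $T\to\infty$,*
$$\mathrm{Reg}_T(\hat x;a)\le(p(a)+o(1))\log T,$$
*uniformly on compact subsets of the interior of $\mathcal A$. At each boundary point with $s>0$, the regret is $O(\log^9T)$.*

**Theorem 2.** *Under Condition 1, for every interior point $a^*$ and every neighborhood $\mathcal B\subset\mathcal A$ of $a^*$,*
$$\liminf_{T\to\infty}\ \inf_x\ \sup_{a\in\mathcal B}\frac{\mathrm{Reg}_T(x;a)}{\log T}\ge p(a^*).$$
*The infimum is over all policies.*

A neighborhood is needed because a policy tuned to one specification has zero regret there. Since $p$ is continuous, the two theorems combine as follows.

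**Corollary 1.** *Under Condition 1, for every closed ball $\mathcal B$ of positive radius in the interior of $\mathcal A$,*
$$\lim_{T\to\infty}\ \inf_x\ \sup_{a\in\mathcal B}\frac{\mathrm{Reg}_T(x;a)}{\log T}=\max_{a\in\mathcal B}p(a).$$
*The rule $\hat x$ attains this limit for all such balls simultaneously.*

## 5. Comparison with Fixed Robust and Nonrobust Rules

Now fix a nominal law $P$ with $B\ne0$, and let $\mathcal A=\{0\le s\le\bar s\}$. Under $Q_a$, the mean reward and the relative entropy per period are
$$m(\theta)=-\rho'(s),\qquad\eta(\theta)=s\rho'(s)-\rho(s)+\rho(0).$$
Because $\rho''>0$, the function $m$ is strictly increasing in $\theta$, and $\eta$ decreases strictly to zero. Rule (13) becomes
$$m(\theta_t)=\frac1t\sum_{j<t}\mu_jR^z_j,$$
with $\theta_t$ truncated to $[1/\bar s,\infty]$. The investor adopts the degree of pessimism that would have predicted the rewards observed so far.

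**Theorem 3.** *In this setting, let $1/\bar s<\theta<\infty$, and let $a$ be the corresponding specification.*

(i) *With $\mathcal Q=\{Q:\mathrm{KL}(Q|P)\le T\eta(\theta)\}$,*
$$\inf_{Q\in\mathcal Q}E_QW_T(\hat x)\ge\sup_x\inf_{Q\in\mathcal Q}E_QW_T(x)-(p(a)+o(1))\log T.$$

(ii) *Under the nominal law, $E_PW_T(\hat x)\ge\sup_xE_PW_T(x)-O(\log T)$.*

(iii) *The stationary rule for any fixed $\theta'\ne\theta$, including $\theta'=\infty$, has regret at $a$ that grows at least linearly in $T$.*

The rule uses neither $\theta$ nor the entropy budget. Parts (i) and (ii) show that the trade-off between nominal performance and protection disappears at order $T$ once the degree of robustness responds to realized rewards.

## 6. Concluding Remarks

In the setting studied here, $\theta$ need not be selected in advance. It can be fitted together with the model, and (12) is the exact logarithmic price of doing so.

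The results are asymptotic, and we make no claim about performance on short samples. They use an undiscounted objective, a known return covariance, and convexity in the coordinates (5). Theorem 1 covers any family contained in the interior of a set satisfying Condition 1, but the resulting constant need not be sharp for a smaller, nonconvex family. Exact constants for such families and at boundary points remain open.

## Appendix A. Proofs for Section 3

Throughout the appendices, $c,c_0,c_1,\dots$ denote positive constants and $\tau$ denotes a constant in $(0,1)$. The values of $c$ and $\tau$ may change between occurrences.

**Proof of Proposition 1.** For a quadratic form $V$ with $A_{xx}\le0$ and $A_{ff}\ge0$, put
$$G_V(y;x,u,v)=x^\top(Bf+u)-\tfrac12|x|_\Gamma^2-\tfrac12|x-x_-|_\Lambda^2+\tfrac\theta2\big(|u|^2_{\Sigma_u^{-1}}+|v|^2_{\Sigma_v^{-1}}\big)+V(x,Cf+v).$$
Let $\mathcal SV=\max_x\min_{u,v}G_V$, taking $u=v=0$ when $s=0$. This is the recursion of Glasserman and Xu (2013, Proposition 3) without discounting.

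Completing the square shows that the left side of (7), with $V$ in place of $V_a$, equals
$$\min_{u,v}G_V+\tfrac\theta2\log\det(I+2s\Sigma_vA_{ff}).$$
The minimizers give the means in (9). The minimum has Hessian $-J$ in $x$, where
$$J=\Gamma+\Lambda+s\Sigma_u-2A_{xx}+sA_{xf}\tilde\Sigma A_{xf}^\top\ge\Gamma+\Lambda.$$
Any fixed point of $\mathcal S$ therefore satisfies (7), with $D=J^{-1}\Lambda$. The other formulas in (i) follow from the envelope identity
$$\partial_{x_-}V(y)=\Lambda(\pi y-x_-).\tag{16}$$

*Existence.* Let $V^-=-\frac12|x_-|^2_\Lambda$ and $V^+=\frac12\sum_{j\ge0}|BC^jf|^2_{\Gamma^{-1}}$. Every form between them has $A_{xx}\le0$ and $A_{ff}\ge0$. Taking $x=0$ gives $\mathcal SV^-\ge V^-$, and taking $u=v=0$ gives $\mathcal SV^+\le V^+$. As $\mathcal S$ is monotone and continuous, the iterates of $V^-$ and $V^+$ converge monotonically to fixed points.

*Stability.* Let $V$ be a fixed point between $V^-$ and $V^+$. Let $(x,u,v)$ be the saddlepoint at $y$, and put $\Psi y=(x,Cf+v)$. The gradient of $G_V$ in $(x,u,v)$ vanishes there. Hence the associated symmetric bilinear forms satisfy
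$$G_V[(y;x,u,v),(\bar y;\bar x,\bar u,\bar v)]=V[y,\bar y]\tag{17}$$
for every second argument. Take that argument to be $(-x_-,f;-x,u,v)$. With $N(y)=V(0,f)-V(x_-,0)\ge0$, we get
$$N(y)-N(\Psi y)=\tfrac12|x|^2_\Gamma+\tfrac12|x-x_-|_\Lambda^2+\tfrac\theta2\big(|u|^2_{\Sigma_u^{-1}}+|v|^2_{\Sigma_v^{-1}}\big).$$
Along every orbit of $\Psi$, therefore, $x$ and $v$ tend to zero, and so does $f$. Thus $\Psi$ is stable, which is (ii).

*Uniqueness and smoothness.* For two such fixed points, apply (17) with a saddlepoint of each as the two arguments. This gives
$$(V_1-V_2)[y,\bar y]=(V_1-V_2)[\Psi_1y,\Psi_2\bar y],$$
so $V_1=V_2$. Uniqueness and local boundedness make $V_a$ continuous in $a$. The derivative of $\mathcal S$ at $V_a$ is $\dot V\mapsto\dot V\circ\Psi$, which has spectral radius less than one. The implicit function theorem gives smoothness. This includes $s=0$, where $\mathcal S$ is a regular rational function of $s$.

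Finally, $V^-\le0\le V^+$, so $\mathcal S^j0\to V_a$. The convergence is locally uniform by Dini's theorem applied to $\mathcal S^jV^\pm$. It is then geometric by the bound on the derivative. Backward induction, summing the determinant terms, gives (iii). ∎

**Proof of Proposition 2.** Differentiating (8) in $a$, with $x_t$ held fixed at $\pi_ay_t$, gives $E_tg_{t+1}=0$. Differentiating (7) in $x_t$ and using (16) gives $E_t\xi_{t+1}=0$.

Write $g$ for $\langle\dot a,g_{t+1}\rangle$. The exponent in (8) has derivative $-s\xi_{t+1}$ in $x_t$. By (16), its derivative in $x_{t-1}$ is zero. Hence
$$g=\zeta_{t+1}+s\,\dot x_t^\top\xi_{t+1}.\tag{18}$$

The identities $E_t\xi_{t+1}=0$ and $E_tg=0$ hold for every specification, so we may differentiate them with the past observations fixed. The first gives
$$E_t[\zeta_{t+1}\xi_{t+1}]=E_t[\Gamma\dot x_t+\Lambda\Delta\dot x_t-\Lambda\Delta\dot x_{t+1}].$$
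Multiplying by $\dot x_t$ and using stationarity,
$$E[\zeta_{t+1}\,\dot x_t^\top\xi_{t+1}]=\mathcal J[\dot a].\tag{19}$$
The second gives $E[\zeta_{t+1}g]=-E\dot g$. Now $\dot g$ is $-\dot s\dot R_t-M[\dot a]$ plus an increment of a stationary sequence, and $E\dot R_t=E\dot x_t^\top\xi_{t+1}=0$. Therefore $M[\dot a]=E[\zeta_{t+1}g]$. The formulas for $M$ and $S$ follow from (18) and (19).

Suppose $M[\dot a]=0$. Then $\zeta=0$ and $s\dot x=0$. The conditional mean of $r_{t+1}$ in (9) has zero derivative, so $\dot Bf_t=\dot s\Sigma_ux_t$.

If $\dot s\ne0$, then $x_t=Dx_{t-1}+Kf_t$ is a linear function of $f_t$ alone. Since $f_t$ has nonsingular covariance given the past, this forces $Dx_{t-1}=0$, and so $x\equiv0$. Then $0=E_t\xi_{t+1}=Bf_t$, contrary to Condition 1.

Thus $\dot s=0$, $\dot B=0$, and $g=0$. Let $X_1$ and $X_0$ be the last two blocks of $\dot a$. By (11), the sequence $f_{t+1}^\top X_1f_t-\frac12f_t^\top X_0f_t$ has zero asymptotic variance. For a stationary Gaussian process with spectral density $F$, that variance is a positive multiple of
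$$\int_{-\pi}^{\pi}\operatorname{tr}\big[\big((X_0-e^{-i\omega}X_1-e^{i\omega}X_1^\top)F(\omega)\big)^2\big]d\omega.$$
Nonsingular innovations make $F$ positive definite almost everywhere. Hence $X_0=X_1=0$ and $\dot a=0$. ∎

**Proof of Proposition 3.** By (19), $\mathcal J[\dot a]^2\le\mathcal I[\dot a]\mathcal K[\dot a]$. Together with $M>0$, this implies $\mathcal I>0$. The conditional covariance of $\xi_{t+1}$ is $\Sigma_u+\Lambda K\tilde\Sigma K^\top\Lambda\le\kappa\Gamma$, so $\mathcal K\le\kappa\mathcal J$.

Choose a basis that diagonalizes both $\mathcal I$ and $\mathcal J$. Then $2p$ is a sum of $d$ ratios $(j+sk)/(i+sj)$ of diagonal entries. If $j=0$, the ratio is zero. Otherwise $j^2\le ik$ places it between $j/i$ and $k/j\le\kappa$. This proves the three bounds.

In the direction of $s$ alone, the envelope theorem gives $\dot V(y)\le\dot V(\Psi y)-\frac12|\pi y|^2_{\Sigma_u}$. Iterating, and using that $D$ is invertible, we obtain
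$$\partial A_{xx}/\partial s<0.\tag{20}$$
If $\dot x\equiv0$ in this direction, then (16) gives $2\dot A_{xx}x_{t-1}+\dot A_{xf}f_t=0$. As before, this forces $x\equiv0$ and $B=0$. Hence $\mathcal J\ne0$ and $p>0$. ∎

## Appendix B. Proof of Theorem 1

Fix $\epsilon\in(0,1)$ and an interior specification $a$, which necessarily has $s>0$. Expectations are under $P_a$ unless stated otherwise. Constants may depend on $\epsilon$ but not on $t$ or $T$. They are uniform for $a$ in a compact subset of the interior.

### B.1. The Potential

**Lemma 1.** *For $(\pi,a')$ near $(\pi_a,a)$, there are a quadratic form $h(\pi,a')$ and a number $\rho(\pi,a')$, both smooth, such that for $x=\pi y$,*
$$\int\exp\{\langle a',q\rangle+h(\pi,a')(y')-h(\pi,a')(y)-\rho(\pi,a')\}\,d\nu=1.$$
*The integrand defines a stable Gaussian autoregression. At $\pi=\pi_{a'}$, we have $h=h_{a'}$, $\rho=\rho(a')$, and*
$$\partial_\pi h=0,\qquad\partial_{a'}h=\nabla h_{a'},\qquad\partial_{a'}\rho=\nabla\rho(a'),\qquad\partial^2_{a'}\rho=S(a').$$

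*Proof.* The logarithm of the integral is a quadratic form in $y$ plus a constant. Its derivative in $(h,\rho)$ is $E_{Q_a}[\dot h(y')\mid y]-\dot h(y)-\dot\rho$, which is invertible by stability. The implicit function theorem applies. By (8), the derivative of the integral in $\pi$ vanishes at $\pi_{a'}$, so $\partial_\pi(h,\rho)=0$ there. The chain rule gives the first derivatives in $a'$. Differentiating twice in $a'$ and taking stationary expectations gives $\partial_{a'}^2\rho=Egg^\top$. ∎

Let $\bar w=\nabla\rho(a)$ and
$$\phi_0(w)=\max_{a'\in\mathcal A}\{\langle a'-a,w\rangle-\rho(a')+\rho(a)\}\ge0.$$
This function is convex, with Lipschitz gradient $\hat a(w)-a$. It vanishes at $\bar w$ and is smooth nearby, with $\nabla^2\phi_0(\bar w)=M^{-1}\ge S^{-1}$.

Take a smooth function $\beta$ with $0\le\beta'\le1$, such that $\beta(u)=u$ for $u\le\delta$ and $\beta$ is constant for $u\ge2\delta$. Define
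$$\psi(w)=\tfrac{1-\epsilon}2\,\beta(|w-\bar w|_{S^{-1}})^2,\qquad\phi=\phi_0-\psi,\qquad\tilde a=a+\nabla\phi=\hat a-\nabla\psi.$$
For small $\delta$ we have $\phi\ge0$. This follows from Taylor's formula when $|w-\bar w|_{S^{-1}}\le2\delta$. Beyond that, $\psi$ is constant and $\phi_0$ increases along rays from $\bar w$.

The quantities $h(\pi_{\hat a},\tilde a)$ and $\rho(\pi_{\hat a},\tilde a)$ are defined for every $w$: by Lemma 1 near $\bar w$, and as $h_{\hat a}$ and $\rho(\hat a)$ wherever $\nabla\psi=0$. Put
$$\begin{aligned}\Theta(w)&=\phi-\langle\nabla\phi,w\rangle+\rho(\pi_{\hat a},\tilde a)-\rho(a)\\&=-\psi+\langle\nabla\psi,w\rangle+\rho(\pi_{\hat a},\hat a-\nabla\psi)-\rho(\hat a).\end{aligned}$$
This function is bounded. Wherever $\nabla\psi\ne0$, we have $w=\nabla\rho(\hat a)$. Since $|\nabla\psi|_S^2\le2(1-\epsilon)\psi$, Lemma 1 gives, for small $\delta$,
$$\Theta\le-\psi+\tfrac{1+\epsilon}2|\nabla\psi|_S^2\le-\epsilon^2\psi.\tag{21}$$
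Fix such a $\delta$.

From now on, primes denote next-period values. Let $H_w=h(\pi_{\hat a},\tilde a)-k_a$, regarded as a function of $Y$, and let
$$\ell_w=-sR^z+\langle\tilde a-a,q^z\rangle+H_w(Y')-H_w(Y)-\rho(\pi_{\hat a},\tilde a)+\rho_0(a).$$
Let $\mathsf P^0_w$ be the kernel of $Y$ under $P_a$ and the rule $\pi_{\hat a(w)}$. By (6), $\mathsf P^1_w=e^{\ell_w}\mathsf P_w^0$ is also a probability kernel. Both are Gaussian autoregressions, uniformly stable by compactness. Their coefficients, and those of $H_w$, are bounded and Lipschitz in $w$.

Let $\Psi^i_w$ be their mean transition matrices, and put $N^i_w(Y)=2\sum_{j\ge0}|(\Psi^i_w)^jY|^2$. For all small $\sigma\in(0,1)$, Gaussian integration gives
$$\int\exp\{\sigma N_w^i(Y')-\sigma N^i_w(Y)\}\,\mathsf P^i_w(Y,dY')\le\exp\{c-\sigma|Y|^2\},\qquad i=0,1.\tag{22}$$

We have $\Delta\hat x_t=\lambda_t\Delta z_t+(\lambda_t-\lambda_{t-1})z_{t-1}$ and $\lambda_t^2\le\lambda_t$. Also $|z_{t-1}|\le cn_{t-1}$ and $|z_{t-1}|+|z_t|\le cn_t$. The reward of $\hat x$ at time $t$ is therefore at least
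$$\lambda_tR^z_t-c_0|\lambda_t-\lambda_{t-1}|n_{t-1}n_t,$$
with no correction at $t=0$. Define
$$\Phi_t=-s\sum_{j<t}\big(\lambda_jR_j^z-c_0|\lambda_{j+1}-\lambda_j|n_jn_{j+1}-\bar V(a)\big)+t\phi(w_t)+\lambda_tH_{w_t}(Y_t),$$
$$Z_t=\exp\{\Phi_t+\sigma\lambda_tN^1_{w_t}(Y_t)+\sigma(1-\lambda_t)N^0_{w_t}(Y_t)\}.$$
Since $\lambda_T=0$ and $\phi\ge0$, Proposition 1(iii) yields
$$s\,\mathrm{Reg}_T(\hat x;a)\le\log EZ_T+c.\tag{23}$$

### B.2. Two One-Step Bounds

The first bound holds in all states.

**Lemma 2.** *For small $\sigma$, there is a $t_0$ such that, for $t_0\le t<T$,*
$$E_tZ_{t+1}\le Z_t\exp\{c-\sigma|Y_t|^2/2\}.$$

*Proof.* We have $|q^z|\le cn(n+n')$, and $\mu>0$ requires $n,n'\le b_{t+1}^2$. Hence $|w|=O(b_t^4)$ and $|w'-w|=O(b_t^4/t)$. The gradient $\nabla\phi$ is Lipschitz and $\phi-\langle\nabla\phi,w\rangle$ is bounded, so
$$(t+1)\phi(w')-t\phi(w)=\mu\langle\tilde a-a,q^z\rangle+O(1).$$
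With $F_{\lambda,w}=\lambda H_w+\sigma\lambda N_w^1+\sigma(1-\lambda)N^0_w$, it follows that
$$\log\frac{Z'}Z=-s\lambda R^z+\mu\langle\tilde a-a,q^z\rangle+sc_0|\lambda'-\lambda|nn'+F_{\lambda',w'}(Y')-F_{\lambda,w}(Y)+O(1).\tag{24}$$

First consider the event $n'>Ln$, where $L>1$. The form $k_a+\lambda'H_{w'}$ is a convex combination of two forms whose $ff$ blocks are uniformly negative definite. For small $\sigma$, the product of $Z'/Z$ and the nominal density of $(r',f')$ is therefore at most $\exp\{-c_1n'^2+cnn'+c\}$. Fix $L$ so large that the integral over this event is at most $ce^{-n^2}$.

Now consider $n'\le Ln$. By (14), as $t\to\infty$ and uniformly in $T>t$,
$$|\lambda'-\lambda|\le o(1)\big(1+|\log(n'/n)|\big),\qquad0\le\lambda-\mu\le o(1)(1+\log L).$$
Since $u|\log u|$ is bounded on $(0,L]$, we get $|\lambda'-\lambda|n'\le o(1)n$. Thus (24) is at most
$$\lambda\big[\ell_w+\sigma N^1_w(Y')-\sigma N_w^1(Y)\big]+(1-\lambda)\big[\sigma N_w^0(Y')-\sigma N^0_w(Y)\big]+o(1)n^2+c.$$
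Hölder's inequality and (22) bound the expectation over this event by $\exp\{c-\sigma|Y|^2+o(1)n^2\}$. Adding the two contributions proves the lemma. ∎

The second bound is sharp but holds only in moderate states. Let $\Omega=\nabla^2\phi(\bar w)=M^{-1}-(1-\epsilon)S^{-1}$, and define the quartic polynomial
$$\Pi(Y,Y')=\tfrac12|q^z-\bar w|_\Omega^2+\langle\nabla h_a(Y'),\Omega(q^z-\bar w)\rangle.$$
By (11), $2\Pi=|g+\nabla h_a(Y)|^2_\Omega-|\nabla h_a(Y')|_\Omega^2$. The kernel $\mathsf P^1_{\bar w}$ is that of $Q_a$, and the stationary mean of $\Pi$ under it is therefore
$$\alpha=\tfrac12\operatorname{tr}(\Omega S)=s\,p(a)+\epsilon d/2.$$
Under the same kernel, put
$$\chi(Y)=\sum_{j\ge0}\big(E[\Pi(Y_j,Y_{j+1})\mid Y_0=Y]-\alpha\big).$$
By stability, this series converges to a polynomial of degree at most four. The variable $\Pi+\chi(Y')-\chi(Y)$ then has conditional mean $\alpha$ for every $Y$.

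Let $T_1=T-\lceil\log b_T\rceil$, $\mathcal N_t=\{n_t\le b_t\}$, and $\tilde Z_t=\mathbf 1_{\mathcal N_t}\exp\{\Phi_t+\chi(Y_t)/t\}$.

**Lemma 3.** *If $t_0$ is large enough, then for $t_0\le t<T_1$, on $\mathcal N_t$,*
$$E_t\tilde Z_{t+1}\le\tilde Z_t\big(1+\alpha/t+ct^{-9/8}\big).$$

*Proof.* On $\mathcal N_t\cap\mathcal N_{t+1}$ we have $\lambda=\lambda'=\mu=1$. Hence $\Phi'-\Phi=\ell_w+\Theta(w)+\mathcal E$, where
$$\mathcal E=(t+1)[\phi(w')-\phi(w)]-\langle\nabla\phi(w),q^z-w\rangle+H_{w'}(Y')-H_w(Y')=O(b_t^8/t).\tag{25}$$

If $|w-\bar w|>t^{-1/4}$, then (21) gives $\Theta\le-ct^{-1/2}$. This dominates $\mathcal E$ and the terms in $\chi$. As $E_te^{\ell_w}=1$, we get $E_t\tilde Z'\le\tilde Z$.

Otherwise $\phi$ and $H$ are smooth between $w$ and $w'$. By Lemma 1, the gradient of $H_w$ in $w$ at $\bar w$ is $\Omega\nabla h_a$. Taylor's formula gives $\mathcal E=\Pi/t+O(t^{-9/8})$, because the error is $t^{-5/4}$ times a power of $b_t$. With $X=[\Pi+\chi(Y')-\chi(Y)]/t$ and $\Theta\le0$, we obtain
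$$E_t\tilde Z'\le\tilde Z\,(1+ct^{-9/8})\int_{\mathcal N_{t+1}}e^X\,\mathsf P^1_w(Y,dY').$$
On $\mathcal N_{t+1}$ we have $|X|\le1$, so $e^X\le1+X+X^2$. The last expression is positive everywhere, so we may extend its integral to the whole space. Under $\mathsf P^1_w$,
$$EX=\alpha/t+O(|w-\bar w|b_t^4/t),\qquad EX^2=O(b_t^8/t^2).$$
This proves the lemma. ∎

### B.3. Completion of the Proof

Since $J\ge\Gamma+\Lambda$, all the matrices $D=J^{-1}\Lambda$ contract $|\cdot|_\Lambda$ by a common factor. Whatever sequence of specifications is selected,
$$|Y_t|\le c\sum_{1\le j\le t}\tau^{t-j}(|u_j|+|v_j|),\qquad\text{and so}\qquad\sup_tEe^{c_2|Y_t|^2}<\infty\tag{26}$$
for some $c_2>0$. Because $\lambda_j>0$ requires $n_j\le b_j^2$, the variable $\Phi_{t_0}$ is at most a constant times $\sum_{j\le t_0}n_j$. For $\sigma$ below a threshold that does not depend on $t_0$, it follows that $EZ_{t_0}$ is bounded uniformly in $T$.

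Take $t_0$ large enough that $\tilde Z_t\le2Z_t$ for $t\ge t_0$. For $t_0\le t<T_1$, after enlarging $t_0$ if necessary,
$$E_tZ_{t+1}\le\tfrac12Z_t+c_3\tilde Z_t,\qquad E_t\tilde Z_{t+1}\le\big(1+\alpha/t+ct^{-9/8}\big)\tilde Z_t+t^{-2}Z_t.$$
For the first inequality, Lemma 2 gives the factor $\frac12$ unless $|Y_t|$ is below a constant, in which case $Z_t\le c\tilde Z_t$. The second follows from Lemma 3 on $\mathcal N_t$ and from Lemma 2 off it.

Consequently, $\max\{E\tilde Z_t,EZ_t/(2c_3)\}$ grows by a factor of at most $1+\alpha/t+ct^{-9/8}$ in each step. Thus $EZ_{T_1}\le cT^\alpha$. Applying Lemma 2 to the remaining steps gives
$$\log EZ_T\le\alpha\log T+O(\log\log T).$$
Combine this with (23) and let $\epsilon\downarrow0$ to get the first assertion.

For an arbitrary $a\in\mathcal A$, including one with $s=0$, repeat the argument with $\psi=0$ and $\chi=0$. Then $\tilde a=\hat a$ and $\Theta=0$, and Lemma 1 is not needed. By (25), the factor in Lemma 3 becomes $1+O(b_t^8/t)$. Therefore
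$$EZ_t\le\exp(cb_t^9),\qquad t\le T.\tag{27}$$
With (23), this gives the second assertion. ∎

## Appendix C. Proof of Theorem 2

Let $\mathcal B$ be a closed ball of small radius $2\delta$ about $a^*$, and let $s^*$ be the first coordinate of $a^*$. We show that, uniformly over policies,
$$\log\int_{\mathcal B}\exp\{s\,\mathrm{Reg}_T(x;a)\}\,da\ge\big(s^*p(a^*)-o(1)\big)\log T.\tag{28}$$
The theorem follows by letting $\delta\downarrow0$.

**Reductions.** By backward induction, for every $a\in\mathcal B$, the value of any continuation after choosing $x_t$ is at most $c_T(1+|y_t|^2)-c|x_t|^2$. Liquidating permanently yields $-\frac12|x_{t-1}|^2_\Lambda$. Switching to liquidation the first time $|x_t|$ exceeds a large, $T$-dependent multiple of $1+|y_t|$ therefore cannot increase regret on $\mathcal B$. We may thus assume linear growth, so all moments below are finite.

Put $t_0=\lceil\log T\rceil$, $T'=T-t_0$, and
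$$L_t(a)=\Big\langle a,\sum_{j<t}q_j\Big\rangle+h_a(y_t)-t\rho(a).$$
By (6) and Proposition 1(iii), applied to the whole horizon and to the last $t_0$ periods,
$$\exp\{s\,\mathrm{Reg}_T(x;a)\}\ge c\int\exp\{L_{T'}(a)-o(1)|y_{T'}|^2\}\,d\nu^{\otimes T'}.\tag{29}$$

**The adversary.** Let $\omega_1,\omega_2,\dots$ be independent standard normal vectors. At time $t$, generate the next observation from (9), with a specification $a_t$ and the investor's actual $x_t$. Do so by adding the square root of the covariance times $\omega_{t+1}$ to the mean. Let $y_t^*$ and $g_t^*$ be the state and the vector (11) generated from the same noise under $a^*$ and $\pi_{a^*}$.

Take a bounded continuous function $\vartheta(y,\omega)\in\mathcal L$ with mean zero in $\omega$ for every $y$. Write $\vartheta_{t+1}=\vartheta(y_t^*,\omega_{t+1})$. Set $a_t=a^*$ for $t\le t_0$, and thereafter
$$a_{t+1}=a_t+\mathbf 1_t\,\frac{\vartheta_{t+1}}{t+1},\qquad\mathbf 1_t=\mathbf 1\{|a_t-a^*|\le\delta\}.$$
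This martingale satisfies $|a_t-a^*|\le\delta+o(1)$ and $E|a_t-a^*|^2\le c/t_0=o(1)$. In particular, $\mathbf 1_t=1$ with probability $1-o(1)$.

The noise can be recovered recursively from the observations. By (8), their law $Q$ satisfies
$$\log\frac{dQ}{d\nu^{\otimes T'}}=\sum_{t<T'}\big[L_{t+1}(a_t)-L_t(a_t)-G_t\big],$$
where $G_t=\frac{s_t}2|e_t|^2_{J(a_t)}$ and $e_t=x_t-\pi_{a_t}y_t$. Expectations below are under $Q$. Put $\mathcal D=\sum_{t<T'}E|e_t|^2$, so that $\sum EG_t\ge c_4\mathcal D$.

Integrate (29) over $a$, change measure to $Q$, and restrict $a$ to the ball of radius $T^{-1/2}$ about $a_{T'}$. The average of $L_{T'}$ over this ball is at least $L_{T'}(a_{T'})-c-c|y_{T'}|^2/T$, because the linear term averages to zero. By Jensen's inequality, the left side of (28) is at least
$$c_4\mathcal D+\sum_{t_0\le t<T'}E\big[L_{t+1}(a_{t+1})-L_{t+1}(a_t)\big]-\frac d2\log T-o(1)E|y_{T'}|^2-c.\tag{30}$$

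Write $\nabla L_{t+1}(a_t)=\nabla L_t(a_t)+g_{t+1}$, where $g_{t+1}$ is (11) evaluated at $a_t$ and the actual portfolios. The first term is known at time $t$, so it is orthogonal to $a_{t+1}-a_t$. By Taylor's formula, the summand in (30) equals
$$\frac{E\big[\mathbf 1_t\big(\langle\vartheta_{t+1},g_{t+1}\rangle-\frac12|\vartheta_{t+1}|^2_{M(a_t)}\big)\big]}{t+1}+O\Big(\frac{1+E|y_{t+1}|^2}{t^2}\Big).\tag{31}$$

**Comparison with the reference process.** For small $\delta$, the stable matrices $\Psi(a)$, $a\in\mathcal B$, contract a common norm. Moreover,
$$y_{t+1}-y^*_{t+1}=\Psi(a_t)(y_t-y_t^*)+O\big(|e_t|+|a_t-a^*|(|y_t^*|+|\omega_{t+1}|)\big).$$
It follows that
$$E|y_t-y^*_t|^2\le c\sum_{j<t}\tau^{t-j}E|e_j|^2+o(1).$$
With $\varepsilon_t=E(|y_t-y_t^*|^2+|e_t|^2)$, and because $t_0\to\infty$, we obtain
$$E|y_t|^2\le c(1+\mathcal D),\qquad\sum_{t_0\le t<T'}\varepsilon_t/t\le o(1)(\mathcal D+\log T).$$

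The vector $g_{t+1}$ is a polynomial of degree two in $(y_t,e_t,\omega_{t+1})$, with coefficients Lipschitz in $a_t$. Hence
$$E|g_{t+1}-g^*_{t+1}|\le c(\varepsilon_t+\sqrt{\varepsilon_t})+o(1).$$
In (31), replace $(g_{t+1},a_t,\mathbf 1_t)$ by $(g_{t+1}^*,a^*,1)$ and drop the remainder. By the Cauchy–Schwarz inequality, this changes the sum by at most $o(1)(\mathcal D+\log T)$.

For large $T$, the term $c_4\mathcal D$ in (30) absorbs every error proportional to $\mathcal D$. The law of $y_t^*$ converges to its stationary law, with bounded moments. Thus (30) is at least
$$\Big(E_{\rm stat}\big[\langle\vartheta,g^*\rangle-\tfrac12|\vartheta|_M^2\big]-\tfrac d2-o(1)\Big)\log T.$$

Finally, let $\vartheta$ be a coordinatewise truncation of $M^{-1}g^*$, minus its conditional mean. As the truncation level grows, $\vartheta\to M^{-1}g^*$ in $L^2$, and the expectation tends to $\frac12\operatorname{tr}(M^{-1}S)$. By (12), this proves (28). ∎

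## Appendix D. Proof of Theorem 3

**Parts (i) and (iii).** Let $\eta_T(\theta)=\mathrm{KL}(Q_a|P)$ over $T$ periods. By (7),
$$\log\frac{dQ_a}{dP}=-s\big[W_T(x^a)+V_a(y_T)-T\bar V(a)\big].$$
Therefore $E_{Q_a}W_T(x^a)+\theta\eta_T(\theta)=T\bar V(a)+O(1)$. By stability, also $\eta_T(\theta)=T\eta(\theta)+O(1)$. Both estimates are locally uniform in $\theta$.

For any policy, put $\tilde x=x-x^a$, and evaluate $\xi$ along $x^a$. Expanding the quadratic reward gives
$$W_T(x)-W_T(x^a)\le\sum_{t<T}\big(\tilde x_t^\top\xi_{t+1}-\tfrac12|\tilde x_t|^2_\Gamma\big)-\tilde x_{T-1}^\top\Lambda\Delta x^a_T.$$
If $x$ is not square integrable under $Q_a$, its expected reward is $-\infty$. Otherwise the terms in $\xi$ have mean zero, and
$$E_{Q_a}W_T(x)+\theta\eta_T(\theta)\le T\bar V(a)-\tfrac14\sum_{t<T}E_{Q_a}|\tilde x_t|^2_\Gamma+c.\tag{32}$$

Thus the max–min reward with budget $\eta_T(\theta)$ is at most $T\bar V(a)-\theta\eta_T(\theta)+c$. By (3) and Theorem 1, $\hat x$ guarantees this amount less $(p(a)+o(1))\log T$. Since $\eta_T$ is continuous and $\eta$ is strictly monotone, there are $\theta_T\to\theta$ with $\eta_T(\theta_T)=T\eta(\theta)$. Applying the estimate at $\theta_T$ proves (i).

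For (iii), let $(D',K')$ be the rule for $\theta'$. By (3) and (32), its regret grows at least linearly unless its portfolios coincide with $x^a$ under the stationary version of $Q_a$. Coincidence would force $K'=K$ and $(D'-D)x^a_t=0$. By (20) and Proposition 1(i), $D'-D$ is invertible. Hence $x^a\equiv0$ and $B=0$, a contradiction.

**Part (ii).** Work under $P$, with $\bar V$, $V$, $J$, and $\pi_0$ evaluated at $s=0$. Let $s_t=\hat a(w_t)$. Strong concavity in (13) gives $\phi_0(w_t)\ge cs_t^2$. Since $\lambda_tH_{w_t}(Y_t)=O(b_t^4)$, the bound (27) at $s=0$ shows that every $L^k$ norm of $s_t^2$ is $O(b_t^9/t)$.

With $y_t=(z_{t-1},f_t)$, equation (7) gives
$$R_t^z=\bar V-G_t+V(y_t)-V(y_{t+1})+\text{a martingale difference},$$
where now $G_t=\frac12|z_t-\pi_0y_t|^2_J\le cs_t^2|Y_t|^2$. By (26), the martingale differences have bounded moments of all orders. Also by (26), $P(n_t>b_t)$ decays faster than any power of $t$.

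For $t\le T_1$, the weights $\mu_j$ therefore alter the cumulative reward by $O(1)$ in $L^4$, while $\sum_{j<t}G_j=O(b_t^{10})$ in $L^4$. Burkholder's inequality gives $\|w_t+\bar V\|_4=O(t^{-1/2})$. The map $\hat a$ is Lipschitz and vanishes at $\rho'(0)=-\bar V$. Hence $\|s_t\|_4=O(t^{-1/2})$ and $EG_t=O(1/t)$.

Summing gives $EW_{T_1}(z)\ge T_1\bar V-O(\log T)$. Scaling and the last $T-T_1$ periods cost $O(\log\log T)$ in expectation. Proposition 1(iii) completes the proof. ∎

## References

Anderson EW, Hansen LP, Sargent TJ (2003) A quartet of semigroups for model specification, robustness, prices of risk, and model detection. *J. Eur. Econom. Assoc.* 1(1):68–123.

Andrews I, Li R, Shang Y (2026) Misspecification-averse estimation. Preprint, arXiv:2604.23176.

Benveniste A, Métivier M, Priouret P (1990) *Adaptive Algorithms and Stochastic Approximations* (Springer, Berlin).

Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games* (Cambridge University Press, New York).

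Fiechtner L-B, Blanchet J (2026) Distributionally robust regret in linear-quadratic control. Preprint, arXiv:2612.17705.

Foster DJ, Simchowitz M (2020) Logarithmic regret for adversarial online control. *Proc. 37th Internat. Conf. Machine Learning*.

Gârleanu N, Pedersen LH (2013) Dynamic trading with predictable returns and transaction costs. *J. Finance* 68(6):2309–2340.

Glasserman P, Xu X (2013) Robust portfolio control with stochastic factor dynamics. *Oper. Res.* 61(4):874–893.

Gotoh J, Kim MJ, Lim AEB (2021) Calibration of distributionally robust empirical optimization models. *Oper. Res.* 69(5):1630–1650.

Grünwald P, de Rooij S (2005) Asymptotic log-loss of prequential maximum likelihood codes. *Proc. 18th Conf. Learning Theory*.

Hansen LP, Sargent TJ (2007) *Robustness* (Princeton University Press, Princeton, NJ).

Hata H, Nagai H, Sheu S-J (2010) Asymptotics of the probability minimizing a "down-side" risk. *Ann. Appl. Probab.* 20(1):52–89.

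Kumar PR, Becker A (1982) A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automatic Control* 27(1):137–146.

Lanzani G (2025) Dynamic concern for misspecification. *Econometrica* 93.

Merhav N (2011) On optimum strategies for minimizing the exponential moments of a loss function. *Comm. Inform. Systems* 11(4):343–368.

Nishimura H, Mehr N, Gaidon A, Schwager M (2021) RAT iLQR: A risk auto-tuning controller to optimally account for stochastic model mismatch. *IEEE Robotics Automation Lett.* 6(2):763–770.

Petersen IR, James MR, Dupuis P (2000) Minimax optimal control of stochastic uncertain systems with relative entropy constraints. *IEEE Trans. Automatic Control* 45(3):398–412.

Rissanen J (1984) Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* 30(4):629–636.

Stutzer M (2003) Portfolio choice with endogenous utility: A large deviations approach. *J. Econometrics* 116:365–386.

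White H (1982) Maximum likelihood estimation of misspecified models. *Econometrica* 50(1):1–25.
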